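# ELEMENTARY ASYMPTOTICS FOR ENVELOPE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ding, Su, Zhu and Wang (2021) showed that their envelope quantile regression (EQR) estimator is asymptotically normal, and at least as efficient as the standard estimator. We give a short, self-contained proof of this theorem that uses neither empirical process theory nor the theory of overparameterized models. One inequality for monotone maps yields both the rate of convergence and the linearization of the nonsmooth estimating equations. One explicit retraction, built from a Krylov matrix, describes the envelope model near the truth. The theorem then follows from the Pythagorean identity. We assume independent and identically distributed data, a known envelope dimension, a true parameter interior to the model, a finite nonsingular covariance matrix for the estimating function, and a continuous conditional density that is uniformly bounded near the quantile and bounded away from zero at it. Compactness is not needed, and the weight matrix may converge at any rate. The same proof covers the partial EQR model.

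*Key words and phrases:* Asymptotic efficiency, envelope model, generalized method of moments, Krylov subspace, monotone map, quantile regression.

## 1. Introduction

Envelope models originated with Cook, Li and Chiaromonte (2010), who reduced the variance of regression estimators by tying the coefficients to a reducing subspace of a covariance matrix. Cook, Helland and Su (2013) developed envelopes for predictors. Ding, Su, Zhu and Wang (2021), hereafter DSZW, brought the idea to the quantile regression (QR) of Koenker and Bassett (1978), replacing the likelihood with the generalized method of moments (GMM; Hansen (1982)). Zhou, Cook and Zou (2020) carried this construction over to Huber regression.

The main result of DSZW, their Theorem 2, gives the limiting distribution of the envelope GMM estimator and its efficiency relative to the standard estimator. Two obstacles arise: the criterion is discontinuous, and the envelope parameters are not identified. As described in Section 3 of that article, the original proof meets them with empirical process techniques and the general theorems of Newey and McFadden (1994) and Shapiro (1986). We know of no later simplification.

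Elementary arguments have long been available for the standard QR. Pollard (1991) and Niemiro (1992) exploited the convexity of the loss, and Brunel (2025) treated convex losses under convex constraints. Those results do not directly cover the EQR, in which neither the criterion nor the constraint is convex. The quantile score, however, remains monotone. The use of monotonicity to linearize estimating equations and to localize their roots goes back to Jurečková (1971, 1977), Brown (1985), and Ritov (1987), and we follow that line.

The proof given here has three parts. First, we show that a monotone map that is close to the identity on a finite net is close to it wherever *either its argument or its value* lies in a given ball. This variant of the classical monotonicity argument, in the spirit of Minty (1962), delivers consistency, the $\sqrt n$ rate, and asymptotic linearity in one step. Second, we write down a smooth retraction onto the envelope model, which disposes of the overparameterization by the chain rule. It rests on the known identification of the envelope with a Krylov subspace (Helland (1990); Cook, Helland and Su (2013)). Third, we compare the estimator with a single competitor obtained from the linearized problem, as in Chernoff (1954) and Pakes and Pollard (1989). Our contribution is the form of the first two steps and the short proof that results. None of the works above is invoked in the proofs. Their probabilistic content is the central limit theorem, Chebyshev's inequality, and dominated convergence.

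Section 2 reviews the model and constructs the retraction. Section 3 states the conditions and the theorems, Section 4 treats the partial EQR model, and Section 5 concludes. The remaining proofs are in the Supplementary Material, which follows Section 5.

Throughout, $\mathrm{Span}(A)$ is the column space of a matrix $A$, $P_A$ is the orthogonal projection onto it, $Q_A=I-P_A$, and $A^\dagger$ is the Moore–Penrose inverse. The operators vec and vech have their usual meanings, and $\|\cdot\|$ is the Euclidean norm. Stacked column vectors are written as tuples. A subscript 0 marks a true value, and avar denotes the covariance matrix of a limiting distribution. The quantile level $\tau\in(0,1)$ is fixed and is dropped from the notation.

## 2. EQR

### 2.1. A brief review of the model

Let $Z_i=(Y_i,X_i)$, for $i=1,\ldots,n$, be independent copies of $Z=(Y,X)$, where $X\in\mathbb R^p$ has mean $m_0$ and covariance matrix $\Sigma_0$. Put $W=(1,X)$ and $b=(\mu,\beta)$. We assume that the $\tau$th conditional quantile of $Y$ given $X$ is $W^Tb_0$, and write $e=Y-W^Tb_0$. The parameter of interest and the full parameter are
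$$
\theta^*=(\mu,\beta,\mathrm{vech}\,\Sigma),\qquad \theta=(\theta^*,m).
$$
For any vector partitioned like $\theta$, a star denotes its first block.

A subspace reduces a symmetric matrix if it is invariant under that matrix. The envelope is the smallest subspace that reduces $\Sigma_0$ and contains $\beta_0$. As in DSZW, its dimension $u$ is taken as known. The EQR model is the set
$$
\mathcal M=\{\theta^*:\ \text{some } u\text{-dimensional subspace reduces }\Sigma\text{ and contains }\beta\}.
$$
Its coordinate form is
$$
\psi(\zeta)=\big(\mu,\ \Phi\eta,\ \mathrm{vech}(\Phi\Omega\Phi^T+\Phi_\perp\Omega_\perp\Phi_\perp^T)\big),\qquad
\zeta=(\mu,\eta,\mathrm{vec}\,\Phi,\mathrm{vech}\,\Omega,\mathrm{vech}\,\Omega_\perp),\tag{2.1}
$$
where $\Phi$ is $p\times u$ and $\Phi_\perp$ is an orthonormal basis of $\mathrm{Span}(\Phi)^\perp$. Note that $\psi(\zeta)\in\mathcal M$ for every $\Phi$ of rank $u$, semi-orthogonal or not. Fix $\zeta_0$ such that $\psi(\zeta_0)=\theta_0^*$ and $\Phi_0$ is a semi-orthogonal basis of the envelope.

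Let $\Psi=\partial\psi/\partial\zeta^T$ at $\zeta_0$. This presupposes that $\Phi_\perp$ is a smooth function of $\Phi$ near $\Phi_0$, and any smooth choice will do. Applying the Gram–Schmidt process to $Q_\Phi\Phi_{\perp,0}$, for instance, gives the usual gradient matrix, whose action is
$$
d\beta=\Phi\,d\eta+d\Phi\,\eta,\qquad d\Sigma=\Phi\,d\Omega\,\Phi^T+\Phi_\perp\,d\Omega_\perp\Phi_\perp^T+N+N^T,
$$
with $N=(d\Phi\,\Omega-\Phi_\perp\Omega_\perp\Phi_\perp^T\,d\Phi)\Phi^T$; compare Zhou, Cook and Zou (2020, Theorem 2). We never need this expression.

### 2.2. A retraction onto the model

Although $\zeta$ is not identified, a valid $\zeta$ can be computed smoothly from $\theta^*$. Lemma 1 contains all the geometry we use.

**Lemma 1.** *There is a smooth map $\chi$, defined on a neighborhood of $\theta_0^*$ in the unrestricted parameter space, with $\chi(\theta_0^*)=\zeta_0$, such that $R=\psi\circ\chi$ takes values in $\mathcal M$ and fixes every point of $\mathcal M$ near $\theta_0^*$. The derivative $L$ of $R$ at $\theta_0^*$ maps into $\mathrm{Span}(\Psi)$ and is the identity on $\mathrm{Span}(\Psi)$.*

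*Proof.* Consider the Krylov matrix $K=(\beta,\Sigma\beta,\ldots,\Sigma^{u-1}\beta)$. It has rank $u$ at $\theta_0^*$. Otherwise $\Sigma_0^k\beta_0$ would lie in the span of its predecessors for some $k<u$, and that span would be an invariant subspace containing $\beta_0$ and smaller than the envelope. Thus $K$ spans the envelope at $\theta_0^*$, and near $\theta_0^*$ it has rank $u$ and $P_K$ is smooth. Let $\Phi$ be the Gram–Schmidt orthonormalization of $P_K\Phi_0$, and set
$$
\chi(\theta^*)=\big(\mu,\ \Phi^T\beta,\ \mathrm{vec}\,\Phi,\ \mathrm{vech}(\Phi^T\Sigma\Phi),\ \mathrm{vech}(\Phi_\perp^T\Sigma\Phi_\perp)\big).
$$
Then $\chi$ is smooth, $\chi(\theta_0^*)=\zeta_0$, and
$$
R(\theta^*)=\big(\mu,\ \beta,\ \mathrm{vech}(P_K\Sigma P_K+Q_K\Sigma Q_K)\big)\in\mathcal M .
$$
If $\theta^*\in\mathcal M$ is near $\theta_0^*$, its $u$-dimensional reducing subspace contains the columns of $K$, and so equals $\mathrm{Span}(K)$. Hence $R(\theta^*)=\theta^*$.

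Differentiating $R=\psi\circ\chi$ shows that $L$ maps into $\mathrm{Span}(\Psi)$. Differentiating $R\circ\psi=\psi$, which holds near $\zeta_0$, gives $L\Psi=\Psi$. ∎

When $u=0$, the matrix $K$ is empty, $P_K=0$, and $\beta$ is replaced by $0$ in the formula for $R$. The lemma is then immediate.

## 3. Theoretical Results

The estimating function of DSZW is $h_n(\theta)=n^{-1}\sum_{i=1}^n g(Z_i;\theta)$, where
$$
g(Z;\theta)=\begin{pmatrix}W\{I(Y<W^Tb)-\tau\}\\ \mathrm{vech}\{\Sigma-(X-m)(X-m)^T\}\\ m-X\end{pmatrix}.\tag{3.1}
$$
We denote the three blocks of $h_n$ by $h_{1,n}$, $h_{2,n}$, and $h_{3,n}$. A *standard estimator* is any $\tilde\theta$ with $h_n(\tilde\theta)=o_p(n^{-1/2})$. Let $Q_n(\theta)=h_n(\theta)^T\widehat\Delta h_n(\theta)$ for a symmetric weight matrix $\widehat\Delta$, and let $\Theta_e\subseteq\mathcal M\times\mathbb R^p$ be the feasible set. An *envelope GMM estimator* is any $\widehat\theta_g\in\Theta_e$ such that
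$$
Q_n(\widehat\theta_g)\le\inf_{\theta\in\Theta_e}Q_n(\theta)+o_p(n^{-1}).\tag{3.2}
$$
Exact minimizers are included. We work under the following conditions.

**(A1)** Given $X=x$, the error $e$ has a continuous density $f(\cdot|x)$. There are constants $c_1,c_2,r>0$ such that, for all $x$, $f(0|x)\ge c_1$ and $f(z|x)\le c_2$ for $|z|\le r$.

**(A2)** The matrix $\Gamma=\mathrm E\{g(Z;\theta_0)g(Z;\theta_0)^T\}$ is finite and positive definite.

**(A3)** The set $\Theta_e$ contains every point of $\mathcal M\times\mathbb R^p$ that is close enough to $\theta_0$.

Condition (A1) is condition (C1) of DSZW, with the upper bound on the density understood to hold near the quantile. If the bound is imposed only at the quantile itself, our proofs still apply under their (C2), but the explicit formula for the matrix $D$ below can fail; see Section D. Condition (A2) is one part of their (C2).

Condition (A3) says that the truth is an interior point. By Lemma 1, it holds whenever $\theta_0$ is interior to the support of $\theta$, as in their (C3), and $\zeta_0$ is interior to the support of $\zeta$, relative to the set where $\Phi$ is semi-orthogonal. The latter requirement is implicit in their theorem, since the estimator would be constant if that support were $\{\zeta_0\}$. The supports may be compact or not.

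Define $D=\mathrm E\{f(0|X)WW^T\}$ and
$$
U=\begin{pmatrix}D&0\\0&I\end{pmatrix},\qquad
V=\begin{pmatrix}\tau(1-\tau)\mathrm E(WW^T)&0\\0&\mathrm{var}[\mathrm{vech}\{(X-m_0)(X-m_0)^T\}]\end{pmatrix}.
$$
Given $X$, the indicator $I(e<0)$ is Bernoulli with mean $\tau$. Hence $\mathrm E\,g(Z;\theta_0)=0$, and $V$ is the leading block of $\Gamma$. In particular, $V$, $\mathrm E(WW^T)$, and $D$ are finite and positive definite. Theorem 1 gives the benchmark.

**Theorem 1.** *Under* (A1) *and* (A2)*, $\sqrt n(\tilde\theta^*-\theta_0^*)$ converges in distribution to a normal vector with mean zero and covariance matrix $\mathrm{avar}(\sqrt n\tilde\theta^*)=U^{-1}VU^{-1}$.*

The proof is in Section A. We now state the main theorem of DSZW.

**Theorem 2.** (1) *Assume* (A1)–(A3)*, let $u$ be the dimension of the true envelope, and let $\widehat\Delta\to\Gamma^{-1}$ in probability. Then $\sqrt n(\widehat\theta_g^*-\theta_0^*)$ converges in distribution to a normal vector with mean zero and covariance matrix*
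$$
\mathrm{avar}(\sqrt n\widehat\theta_g^*)=\Psi(\Psi^TUV^{-1}U\Psi)^\dagger\Psi^T.
$$
(2) *Under the same conditions, $\mathrm{avar}(\sqrt n\widehat\theta_g^*)\le\mathrm{avar}(\sqrt n\tilde\theta^*)$.*

The proof is in Section B. It shows that, to first order, the error of the envelope estimator is the projection of the error of the standard estimator onto $\mathrm{Span}(\Psi)$, in the inner product defined by $UV^{-1}U$. No separate consistency argument is needed. The weight matrix need only be consistent, whereas DSZW take it to be $\sqrt n$-consistent.

## 4. Partial EQR Model

Split $X=(X_1,X_2)$ and $\beta=(\beta_1,\beta_2)$, where $X_2$ collects predictors that are not to be enveloped, such as categorical ones. In the partial model of DSZW, $m$ and $\Sigma$ are the mean and covariance matrix of $X_1$, the envelope constraint is placed on $(\beta_1,\Sigma)$, and $\beta_2$ is free. The first block of (3.1) is unchanged, and $X_1$ replaces $X$ in the other two. Let $U_{pe}$, $V_{pe}$, $G$, and $\widehat\theta_{pe}$ be the resulting counterparts of $U$, $V$, $\Psi$, and $\widehat\theta_g$.

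**Theorem 3.** (1) *If the conditions of Theorem 2 hold for the partial model, then $\sqrt n(\widehat\theta^*_{pe}-\theta_0^*)$ converges in distribution to a normal vector with mean zero and covariance matrix $G(G^TU_{pe}V_{pe}^{-1}U_{pe}G)^\dagger G^T$.*

(2) *This matrix is at most $\mathrm{avar}(\sqrt n\tilde\theta^*)=U_{pe}^{-1}V_{pe}U_{pe}^{-1}$.*

The proof is in Section C.

## 5. Discussion

The two obstacles in the EQR theory can be handled separately. Nonsmoothness enters only through Lemma 3 below, which does not involve the envelope. Overparameterization enters only through Lemma 1, which does not involve the data. Lemma 1 also needs no separation between the eigenvalues of $\Omega$ and $\Omega_\perp$.

The scope is that of the original theorem. The dimension $p$ is fixed, and the estimator minimizes the criterion globally in the sense of (3.2). If the fitted dimension exceeds that of the true envelope, the Krylov matrix loses rank, and our argument does not apply.

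## Supplementary Material

### A. Proof of Theorem 1

Call $F:\mathbb R^d\to\mathbb R^d$ *monotone* if $\{F(t)-F(s)\}^T(t-s)\ge0$ for all $s$ and $t$. No continuity is assumed.

**Lemma 2.** *Let $c>0$ and $0<\varepsilon\le1/4$, and let $\mathcal N$ be a finite set that has a point within $\varepsilon$ of each point of the ball $\{a:\|a\|\le c+1\}$. If $F$ is monotone and $\|F(s)-s\|\le\varepsilon$ for all $s\in\mathcal N$, then*
$$
\|F(t)-t\|<8\varepsilon\quad\text{whenever}\quad\min\{\|t\|,\|F(t)\|\}\le c .
$$

*Proof.* Suppose that the segment from $t$ to $F(t)$ has length at least $8\varepsilon$ and an endpoint of norm at most $c$. Let $a$ be the point of the segment at distance $4\varepsilon$ from that endpoint. Then $\|a\|\le c+1$, and the vectors $x=t-a$ and $y=F(t)-a$ point in opposite directions and have length at least $4\varepsilon$. Choose $s\in\mathcal N$ within $\varepsilon$ of $a$. Then $\|s-a\|\le\|x\|/4$ and $\|F(s)-a\|\le2\varepsilon\le\|y\|/2$, so
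$$
\{F(t)-F(s)\}^T(t-s)=[y-\{F(s)-a\}]^T\{x-(s-a)\}\le\|x\|\,\|y\|\left(-1+\tfrac14+\tfrac12+\tfrac18\right)<0 .
$$
This contradicts monotonicity. ∎

Put $J=\mathrm{diag}(U,I_p)$ and $a_n=-\sqrt n\,J^{-1}h_n(\theta_0)$. By the central limit theorem,
$$
a_n\xrightarrow{d}N(0,C),\qquad C=J^{-1}\Gamma J^{-1}.\tag{A.1}
$$
The leading block of $C$ is $C_*=U^{-1}VU^{-1}$.

**Lemma 3.** *Assume* (A1) *and* (A2)*, and let $\theta_n=(b_n,\mathrm{vech}\,\Sigma_n,m_n)$ be any random sequence. If one of $\theta_n-\theta_0$ and $h_n(\theta_n)$ is $O_p(n^{-1/2})$, then so is the other, and*
$$
\sqrt n\,h_n(\theta_n)=J\{\sqrt n(\theta_n-\theta_0)-a_n\}+o_p(1).\tag{A.2}
$$

*Proof.* For the first block, define
$$
F_n(t)=\sqrt n\,D^{-1/2}\{h_{1,n}(b_0+n^{-1/2}D^{-1/2}t)-h_{1,n}(b_0)\}.
$$
This map is monotone, because $\{I(Y<W^Tb)-I(Y<W^Tb')\}W^T(b-b')\ge0$ for all $b$ and $b'$.

Fix $t$ and put $v=D^{-1/2}t$. By (A1), $|P(e<z|X)-\tau|\le\max(c_2,1/r)|z|$ for all $z$. Dominated convergence therefore gives
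$$
\mathrm EF_n(t)=D^{-1/2}\mathrm E\big[W\sqrt n\{P(e<n^{-1/2}W^Tv\,|X)-\tau\}\big]\to D^{-1/2}Dv=t .\tag{A.3}
$$
By independence, and dominated convergence again,
$$
\mathrm E\|F_n(t)-\mathrm EF_n(t)\|^2\le\mathrm E\big\{\|D^{-1/2}W\|^2I(|e|\le n^{-1/2}|W^Tv|)\big\}\to0 .
$$
Thus $F_n(t)\to t$ in probability for each fixed $t$. For any $c$ and $\varepsilon$, the hypothesis of Lemma 2 concerns finitely many fixed points, so $F_n$ satisfies it with probability tending to one.

Now let $t_n=\sqrt nD^{1/2}(b_n-b_0)$. Since $h_n(\theta_0)=O_p(n^{-1/2})$, our assumption makes $\min\{\|t_n\|,\|F_n(t_n)\|\}=O_p(1)$. Taking $c$ large and $\varepsilon$ small in Lemma 2 yields $F_n(t_n)-t_n=o_p(1)$. This is the first block of (A.2).

The third block of (A.2) holds exactly, because $h_{3,n}(\theta)=m-\bar X$. It shows that $m_n-\bar X=O_p(n^{-1/2})$ under either assumption. For the second block,
$$
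h_{2,n}(\theta_n)-h_{2,n}(\theta_0)=\mathrm{vech}\{\Sigma_n-\Sigma_0-(m_n-\bar X)(m_n-\bar X)^T+(m_0-\bar X)(m_0-\bar X)^T\},
$$
and the two outer products are $O_p(n^{-1})$. This proves (A.2). As $J$ is invertible and $a_n=O_p(1)$, each of the two bounds implies the other. ∎

Taking $\theta_n=\tilde\theta$ in Lemma 3 gives $\sqrt n(\tilde\theta-\theta_0)=a_n+o_p(1)$. Theorem 1 follows from (A.1). ∎

### B. Proof of Theorem 2

Write $\|v\|_C^2=v^TC^{-1}v$, and let $\Pi$ be the projection onto $\mathcal T=\mathrm{Span}(\Psi)\times\mathbb R^p$ that is orthogonal for this norm. Extend $R$ and $L$ from $\theta^*$ to $\theta$ by leaving $m$ unchanged. By Lemma 1, $L$ maps into $\mathcal T$ and is the identity on $\mathcal T$. Since $J\widehat\Delta J\to C^{-1}$ in probability, Lemma 3 gives
$$
nQ_n(\theta_n)=\|\sqrt n(\theta_n-\theta_0)-a_n\|_C^2+o_p(1)\quad\text{whenever }\theta_n-\theta_0=O_p(n^{-1/2}).\tag{B.1}
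$$

*Step 1: The rate.* Because $\theta_0\in\Theta_e$, (3.2) gives $Q_n(\widehat\theta_g)\le Q_n(\theta_0)+o_p(n^{-1})=O_p(n^{-1})$. The limit of $\widehat\Delta$ is positive definite, so $h_n(\widehat\theta_g)=O_p(n^{-1/2})$. By Lemma 3, $\hat t=\sqrt n(\widehat\theta_g-\theta_0)=O_p(1)$.

*Step 2: One comparison.* With probability tending to one, $\widehat\theta_g=R(\widehat\theta_g)$, and by (A3), the point $\bar\theta=R(\theta_0+n^{-1/2}\Pi a_n)$ is defined and lies in $\Theta_e$. Expanding $R$ at $\theta_0$ gives
$$
\hat t=L\hat t+o_p(1),\qquad\sqrt n(\bar\theta-\theta_0)=\Pi a_n+o_p(1).
$$
As $L\hat t\in\mathcal T$, the Pythagorean identity, (B.1), and (3.2) now give
$$
\|L\hat t-\Pi a_n\|_C^2=\|L\hat t-a_n\|_C^2-\|\Pi a_n-a_n\|_C^2=nQ_n(\widehat\theta_g)-nQ_n(\bar\theta)+o_p(1)\le o_p(1).
$$
Hence $\hat t=\Pi a_n+o_p(1)$.

*Step 3: Removing the predictor mean.* For any $a$, the vector $C^{-1}(a-\Pi a)$ is orthogonal to $\mathcal T$ in the Euclidean sense. It therefore has the form $(w,0)$, with $\Psi^Tw=0$. Multiplying by $C$ and taking the first block gives
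$$
a^*=(\Pi a)^*+C_*w .
$$
The first term lies in $\mathrm{Span}(\Psi)$, and the second is orthogonal to $\mathrm{Span}(\Psi)$ in the inner product defined by $C_*^{-1}$. So $(\Pi a)^*$ is the projection of $a^*$ onto $\mathrm{Span}(\Psi)$ in that inner product. With $B=C_*^{-1/2}\Psi$, we obtain
$$
\sqrt n(\widehat\theta_g^*-\theta_0^*)=C_*^{1/2}P_BC_*^{-1/2}a_n^*+o_p(1).
$$

*Step 4: The covariance matrix.* By (A.1), $C_*^{-1/2}a_n^*$ is asymptotically standard normal. The limit of the last display is thus normal, with mean zero and covariance matrix
$$
C_*^{1/2}P_BC_*^{1/2}=\Psi(\Psi^TC_*^{-1}\Psi)^\dagger\Psi^T=\Psi(\Psi^TUV^{-1}U\Psi)^\dagger\Psi^T .
$$
This is part (1). Part (2) follows by the projection argument of Cook, Li and Chiaromonte (2010):
$$
C_*-C_*^{1/2}P_BC_*^{1/2}=C_*^{1/2}Q_BC_*^{1/2}\ge0 .\qquad∎
$$

### C. Proof of Theorem 3

Apply Lemma 1 to $(\beta_1,\Sigma)$, with $(\mu,\beta_2)$ left unchanged in place of $\mu$. In Lemma 3, the argument for the first block is the same, and $X_1$ replaces $X$ in the other two blocks. Given these lemmas, the proofs of Theorems 1 and 2 apply word for word. ∎

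### D. The density condition

This section is not needed for Theorems 1–3. It concerns the weaker reading of condition (C1) of DSZW, in which $f(\cdot|x)$ is continuous and only the values $f(0|x)$ are bounded away from zero and infinity.

Their condition (C2) requires $\mathrm E\,g(Z;\theta)$ to be twice differentiable at $\theta_0$ with a nonsingular first derivative. Redefine $D$ as the derivative at $b_0$ of $b\mapsto\mathrm E[W\{I(Y<W^Tb)-\tau\}]$. This map is the gradient of the convex function $\mathrm E\{\rho_\tau(Y-W^Tb)-\rho_\tau(e)\}$, where $\rho_\tau(z)=z\{\tau-I(z<0)\}$. Hence $D$ is symmetric and, being nonsingular, positive definite. The limit (A.3) now holds by definition, and the bounds in (A1) are used nowhere else. Theorems 1–3 therefore remain true with this $D$.

The formula $D=\mathrm E\{f(0|X)WW^T\}$, however, can then fail. Take $p=u=1$, $\tau=1/2$, $X$ uniform on $[-1,1]$, and $Y=X+e$. Given $X=x\ne0$, let $e$ be an equal mixture of a standard normal variable and $xS$. Here $S$ is independent of $X$ and has a continuous symmetric density supported on $1\le|s|\le2$. Each conditional density is continuous, has median zero, and equals $(8\pi)^{-1/2}$ at zero. The same can be arranged on the null set $\{X=0\}$.

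Integrating over $X$ first shows that $M_j(t_0,t_1)=\mathrm E\{X^jI(XS<t_0+t_1X)\}$ is smooth for $|t_0|,|t_1|<1/2$ and all integers $j\geq 0$. In particular,
$$
M_0=\frac12+\frac{t_0}{2}\,\mathrm E|S-t_1|^{-1},\qquad M_1=O(t_0^2).
$$
Thus $\mathrm E\,g$ and $\mathrm E\,gg^T$ are smooth near $\theta_0$, and $\Gamma$ is positive definite, but
$$
D=\mathrm E\{f(0|X)WW^T\}+\mathrm{diag}\big(\tfrac14\mathrm E|S|^{-1},\,0\big).
$$
These matrices are diagonal, so the explicit formula overstates the asymptotic variance of the intercept. Some control of the density near the quantile, such as (A1), is therefore needed for the theorem in its published form.
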